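# The Cost of Eliminating Group Operators from the Transformation Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of moving a specification from one of Ronca's Transformation Logics to another. We consider the logics given by the flip-flop and finitely many operators defined by finite semigroups, and we prove two classifications. First, for any two such logics, either every query of the first has a linear-size translation into the second, or some *star-free* languages, expressible in both, need exponentially larger queries in the second. The witnesses are bounded walks in torsion-free crystallographic groups, and the lower bound extends to the quantifier rank of first-order logic with monoid quantifiers. Second, deciding whether a query of the first logic can be rewritten in the second is trivial, PSPACE-complete, or EXPSPACE-complete. The last case occurs exactly when some minimal simple group available only in the first logic is non-abelian.

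## 1 Introduction

We show that every finite simple group, used as a temporal operator, makes some star-free properties exponentially easier to specify. Groups in which it is not involved cannot provide the same saving.

Our setting is the family of Transformation Logics [Ronca, 2024]. The flip-flop operator $\mathcal F$ gives the star-free languages, which is the expressivity of Past LTL. Adding cyclic operators $\mathcal C_p$, then the set $\mathbf S$ of all solvable group operators, and then the set $\mathbf P$ of all prime operators gives a strict hierarchy that ends with the regular languages:

$$\mathcal L(\mathcal F)\sqsubset\mathcal L(\mathcal F,\mathcal C_2)\sqsubset\mathcal L(\mathcal F,\mathcal C_2,\mathcal C_3)\sqsubset\cdots\sqsubset\mathcal L(\mathcal F,\mathbf S)\sqsubset\mathcal L(\mathbf P).\tag{1}$$

The purpose of the family is to let an application use a logic that is no stronger than it needs. This raises two questions. How much does a specification grow when it is moved to a weaker logic? How hard is it to tell whether it can be moved at all? We answer both in terms of simple groups, as the following examples illustrate.

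**Example 1.** A drone performs two manoeuvres and their inverses. In its own frame, the manoeuvres are the screw motions

$$a(x,y,z)=(x+1,\,1-y,\,-z),\qquad b(x,y,z)=(-x,\,y+1,\,1-z).$$

We must check that its coordinates have stayed in $[-2^n,2^n]$ and that it is back in its initial pose.

This property is star-free, so it can be specified without any group operator. With $\mathcal C_2$ it has a program of size $O(n)$. With the flip-flop, all cyclic operators of odd order, all threshold counters and all metric operators, it requires depth $\Omega(2^n)$. Those operators can count to $2^n$ succinctly, so the gap is not explained by binary counting.

**Example 2.** We are given a query that tracks rankings of five competitors using the operator of the symmetric group $S_5$. We would like to rewrite it with simpler operators.

Deciding whether the flip-flop alone suffices is PSPACE-complete. Deciding whether the flip-flop and cyclic operators suffice is EXPSPACE-complete.

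**Summary of the contribution.** For every finite simple group $G$, we construct star-free languages with programs of size $O(n)$ over $\mathcal F$ and the operator of $G$. They require depth $\Omega(2^n)$ over any fixed finite set of finite operators not divided by $G$. They require size $2^{\Omega(n)}$ even when all groups not divided by $G$ are available (Theorem 1).

Next we consider logics given by $\mathcal F$ and finitely many semigrouplike operators. We show that their *succinctness on star-free languages* orders them exactly as their expressivity does (Theorem 2). We also classify the complexity of *rewritability* between any two of them (Theorem 3). This separates solvable from non-solvable operators unconditionally, whereas their separation in data complexity depends on $\mathrm{ACC}^0\ne\mathrm{NC}^1$. Finally, we prove the depth lower bound for first-order logic with monoid quantifiers (Theorem 4).

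**Appendix.** All proofs are given in the appendix.

## 2 Preliminaries

### 2.1 The Transformation Logics

We follow [Ronca, 2024].

**Syntax.** A finite *operator* $\mathcal T=\langle X,T,\phi,\psi\rangle$ has a finite domain $X$, a set $T$ of maps $X\to X$, and functions $\phi:\mathbb B^m\to T$ and $\psi:X\to\mathbb B^k$, where $\mathbb B=\{0,1\}$. A *program* is a finite acyclic set of definitions, with each variable defined at most once. There are three kinds of definitions:

- *static*, $p:=\alpha$ with $\alpha$ a propositional formula;
- *delay*, $p:=\mathcal Dq$;
- *transformation*, $p_1,\dots,p_k:=\mathcal T(q_1,\dots,q_m\mid x_0)$ with $x_0\in X$.

Undefined variables are inputs. A *query* is a program with a distinguished variable. The logic $\mathcal L(\mathbf A)$ consists of the programs whose operators are in $\mathbf A$.

**Semantics.** An input is a non-empty word of assignments to the input variables. Static definitions are evaluated position by position. A delay returns the previous value of its argument, and false at the first position. At position $t$, a transformation definition obtains $x_t$ by applying to $x_{t-1}$ the map that $\phi$ assigns to the current values of $q_1,\dots,q_m$. It then outputs $\psi(x_t)$. A query *recognises* the set of inputs on which its variable is true at the last position.

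**Operators.** The *flip-flop* $\mathcal F$ has domain $\mathbb B$, with the identity and the two constant maps. The *semigrouplike* operator of a finite semigroup $S$ has domain $S$, acts by right multiplication, and has $\phi$ surjective and $\psi$ injective. It is a *group operator* if $S$ is a group. We write $\mathcal G$ for the operator of a group $G$, and $\mathcal C_m$ for that of the cyclic group $C_m$.

A *threshold counter* acts on $[0,k]$ by the identity and by $x\mapsto\min(k,x+1)$. A *metric operator* acts on $[0,k]$ by $x\mapsto k$ and by $x\mapsto\max(0,x-1)$.

**Measures.** The *size* of a program is its number of occurrences of variables, connectives and operators. Its *operator depth* is the largest number of delay and transformation definitions on a dependency path. The operator depth is at most the size, and at most the depth in Ronca's sense.

### 2.2 Monoids and Groups

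Simple groups are finite and non-trivial. A group $G$ *divides* a finite monoid $M$ if it is a homomorphic image of a subsemigroup of $M$. Otherwise $M$ is *$G$-free*. We apply both terms to an operator $\mathcal T$ through the monoid $M(\mathcal T)$ generated by its maps, composed from left to right.

Let $\operatorname{Div}(\mathbf A)$ be the set of simple groups dividing some operator in $\mathbf A$. For a regular language $L$, let $\operatorname{Div}(L)$ be the set of simple groups dividing its syntactic monoid. The following is a standard consequence of the Krohn–Rhodes theorem.

**Proposition 1.** *Let $\mathbf A$ be a set of finite operators and $\mathbf B$ a set of semigrouplike operators.*

1. *If $L$ is recognised in $\mathcal L(\mathcal F,\mathbf A)$, then $\operatorname{Div}(L)\subseteq\operatorname{Div}(\mathbf A)$.*
2. *If $\mathbf A$ is finite and $\operatorname{Div}(\mathbf A)\subseteq\operatorname{Div}(\mathbf B)$, then queries of $\mathcal L(\mathcal F,\mathbf A)$ translate in polynomial time into equivalent queries of $\mathcal L(\mathcal F,\mathbf B)$ of linear size.*
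3. *A regular language $L$ of inputs is recognised in $\mathcal L(\mathcal F,\mathbf B)$ iff $\operatorname{Div}(L)\subseteq\operatorname{Div}(\mathbf B)$.*

## 3 Walk Languages

We need star-free languages for which a given simple group $G$ is useful. Cutting off the word problem of $G$ at length $2^n$ does not work. With any non-trivial cyclic operator, a program can count positions and multiply along a balanced tree, keeping the partial products in $O(n)$ flip-flops. We bound distance in an infinite group instead.

For a finite group $\Pi$ acting linearly on $\mathbb Z^k$, the group $\mathbb Z^k\rtimes\Pi$ has multiplication $(v,g)(v',g')=(v+gv',gg')$. We call $v$ the *translation part* of $(v,g)$.

**Definition 1.** Let $G$ be simple. A group $\Gamma$ is *$G$-essential* if:

- it is a non-trivial torsion-free subgroup of some $\mathbb Z^k\rtimes\Pi$, with $\Pi=G$ or $\Pi=G\times G$;
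- all its finite $G$-free quotients are trivial.

**Lemma 1.** *For every simple group $G$ there is a $G$-essential group.*

The constructions are classical in the theory of flat manifolds [Auslander and Kuranishi, 1957; Hiller and Sah, 1986]. We include a direct proof.

The motions of Example 1 generate the torsion-free group of Hantzsche and Wendt [1935], with $\Pi=C_2\times C_2$. They satisfy $ab^2a^{-1}=b^{-2}$ and $ba^2b^{-1}=a^{-2}$. In a group of odd order these relations force $a=b=1$, so this group is $C_2$-essential.

Fix a $G$-essential group $\Gamma$ and a finite generating set closed under inverses. Map an alphabet $\Sigma=\mathbb B^m$ onto this set. Each word $w$ then has a *value* $[w]\in\Gamma$, and $w$ is a *loop* if $[w]=1$. Write $[a]=(v_a,g_a)$ for $a\in\Sigma$. Let $D$ be the maximum of $\|gv_a\|_\infty$ over $g\in\Pi$ and $a\in\Sigma$.

**Definition 2.** The *walk language* $W_n^G$ consists of the non-empty loops in which the value of every prefix has translation part of sup-norm at most $D\cdot2^n$.

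**Lemma 2.** *The language $W_n^G$ is star-free, and it is recognised by a query of $\mathcal L(\mathcal F,\mathcal G)$ of size $O(n)$.*

Star-freeness follows from the absence of torsion. The short program follows from the embedding in $\mathbb Z^k\rtimes\Pi$. The condition on quotients gives the lower bounds.

## 4 Succinctness Results

Let $\mathbf E_G$ be the infinite set of all threshold counters, all metric operators, and all $G$-free cyclic operators.

**Theorem 1.** *Let $G$ be a simple group, and let $\mathbf B$ be a finite set of $G$-free finite operators.*

1. *Every query of $\mathcal L(\mathcal F,\mathbf B,\mathbf E_G)$ recognising $W_n^G$ has operator depth $\Omega(2^n)$.*
2. *If all $G$-free group operators are also allowed, every query recognising $W_n^G$ has size $\Omega(2^{n/2})$.*

*The constants depend only on $\mathbf B$ and on the choices made for $G$ in Section 3.*

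The proof inserts loops between the letters of the input. Suitable loops make all letters look alike to a layer of $G$-free operators. The loops may be long, but they move the walk only a bounded distance. Hence each layer costs an *additive* constant in distance, and $\Omega(2^n)$ layers can be defeated within the allowed region.

The theorem gives a dichotomy for translations.

**Theorem 2 (Dichotomy).** *Let $\mathbf A$ be a finite set of semigrouplike operators. Let $\mathbf B$ be a finite set of semigrouplike operators, or any set of group operators. Exactly one of the following holds.*

1. *Every query of $\mathcal L(\mathcal F,\mathbf A)$ has an equivalent query of linear size in $\mathcal L(\mathcal F,\mathbf B)$.*
2. *Some star-free languages over a fixed alphabet have queries of size $O(n)$ in $\mathcal L(\mathcal F,\mathbf A)$ and require size $2^{\Omega(n)}$ in $\mathcal L(\mathcal F,\mathbf B)$.*

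*The first case holds iff $\operatorname{Div}(\mathbf A)\subseteq\operatorname{Div}(\mathbf B)$, which holds iff $\mathcal L(\mathcal F,\mathbf B)$ is at least as expressive as $\mathcal L(\mathcal F,\mathbf A)$.*

Thus the expressivity order can be recovered from the sizes of queries for languages that all these logics express.

**Corollary 1.** *Each logic in the hierarchy (1) is exponentially more succinct, on star-free languages, than each logic below it.*

One operator suffices to express all star-free languages, but no finite set of finite operators is optimal for them.

**Corollary 2.** *For every finite set $\mathbf B$ of finite operators there is a prime $p$ such that some star-free languages have queries of size $O(n)$ in $\mathcal L(\mathcal F,\mathcal C_p)$ and require size $\Omega(2^n)$ in $\mathcal L(\mathcal F,\mathbf B)$.*

## 5 Complexity Results

We now ask whether a given query can be moved to another logic, regardless of size.

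**Definition 3.** Fix sets of operators $\mathbf A$ and $\mathbf B$. The *rewritability problem* $\mathrm{Rew}(\mathbf A,\mathbf B)$ asks whether the language of a given query of $\mathcal L(\mathcal F,\mathbf A)$ is recognised in $\mathcal L(\mathcal F,\mathbf B)$. An *obstruction* is a member of $\operatorname{Div}(\mathbf A)\setminus\operatorname{Div}(\mathbf B)$ that is minimal in this set under division.

**Theorem 3 (Trichotomy).** *Let $\mathbf A$ and $\mathbf B$ be sets of semigrouplike operators, with $\mathbf A$ finite.*

1. *If there is no obstruction, every instance of $\mathrm{Rew}(\mathbf A,\mathbf B)$ is positive.*
2. *If there are obstructions and all are cyclic, the problem is PSPACE-complete.*
3. *If some obstruction is non-abelian, the problem is EXPSPACE-complete.*

Completeness is under polynomial-time reductions. A cyclic obstruction is always witnessed by a constant number of states of the minimal automaton. Using the construction behind Lemma 1, we force a non-abelian obstruction to appear only on exponentially large orbits. Such an orbit can verify a tiling of exponential width.

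Example 2 follows because the simple groups dividing $S_5$ are $C_2$, $C_3$, $C_5$ and $A_5$. In general, we obtain the following boundary.

**Corollary 3.** *Let $\mathbf A$ be a finite set of semigrouplike operators. If all subgroups of their semigroups are solvable, then $\mathrm{Rew}(\mathbf A,\mathbf B)$ is in PSPACE for every set $\mathbf B$ of semigrouplike operators. Otherwise $\mathrm{Rew}(\mathbf A,\mathbf S)$ is EXPSPACE-complete, and hence not in PSPACE.*

## 6 Relationship with First-Order Logic

Our lower bound does not depend on reading the input from left to right. Consider first-order logic over words, with order and letter predicates, extended with *monoid quantifiers*, cf. [Barrington et al., 1990]. For a finite monoid $M$, a map $f:\mathbb B^k\to M$ and a set $E\subseteq M$, the formula

$$Q_{M,f,E}\,t.\,(\varphi_1,\dots,\varphi_k)$$

is evaluated as follows. At each position $t$, apply $f$ to the truth values of $\varphi_1,\dots,\varphi_k$. The formula holds if the left-to-right product of these elements is in $E$. The existential quantifier arises from the monoid $(\mathbb B,\wedge)$, and modular counting quantifiers arise from cyclic groups. The *rank* of a formula is its nesting depth of quantifiers.

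**Theorem 4.** *Let $G$ be simple. The language $W_n^G$ is defined by a sentence of rank $O(n)$ using $\exists$ and quantifiers over $G$. It requires rank $\Omega(2^n)$ using $\exists$, quantifiers over any fixed finite set of $G$-free monoids, and quantifiers over all $G$-free finite abelian groups.*

For non-abelian $G$, the lower bound covers modular counting with all moduli at once.

## 7 Related Work

The expressivity of logics with group operators or quantifiers is well understood through the theorem of Krohn and Rhodes [1965]; see [Straubing et al., 1995; Baziramwabo et al., 1999; Ronca, 2024].

Succinct counting and group notations in temporal logic were studied by Laroussinie et al. [2010] and by Lodaya and Sreejith [2010]. The gap at the first step of (1) is the familiar effect of binary counting. To our knowledge, the gaps between logics that both contain non-trivial groups are new. Grohe and Schweikardt [2005] show that monadic second-order logic is non-elementarily more succinct than first-order logic on first-order properties of linear orders. Schnoor [2014] shows that succinctness relationships between modal logics can be arbitrarily complex. Borelli et al. [2026] obtain exponential gaps between representations of cascades by varying how the components are connected.

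Our induction follows the pattern of the proofs that bounded walks on $\mathbb Z$ separate the dot-depth hierarchy [Brzozowski and Knast, 1978; Thomas, 1984]. The new ingredient is to choose the ambient group so that group operators can also be defeated at additive cost. The link between torsion and aperiodicity is akin to the characterisation of pure subgroups of free groups by Birget et al. [2000]. Higgins and Margolis [2000] show that groups can be unavoidable for aperiodic semigroups in a different sense, concerning division of inverse semigroups.

For explicitly given deterministic automata, testing star-freeness is PSPACE-complete [Cho and Huynh, 1991], and so is testing solvability [Kurucz et al., 2023]. The latter work also shows that both problems are EXPSPACE-complete for LTL ontology-mediated queries. In our setting the two complexities differ. As in those reductions, a long cycle checks the parts of a computation one at a time. Here the cycle must be forced by one fixed simple group.

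## 8 Conclusions

For logics given by the flip-flop and finitely many semigrouplike operators, the available simple groups determine whether translations are linear or incur an exponential cost. They also determine the complexity of rewritability. Choosing the least expressive logic that suffices can therefore make a specification exponentially larger.

We do not claim that our exponents are optimal. We leave open whether Theorem 1(2) can be strengthened to a bound on depth. We also leave open the classification for operators that are not semigrouplike, such as clocks without inputs.

---

# Appendix

**Summary.** Part A lists the standard facts that we use. Part B develops the lower-bound method. Part C proves the results of the main body in order.

## A Additional Background

For (A1)–(A3), see [Eilenberg, 1976].

**(A1)** A group divides a finite monoid iff it is a quotient of one of its subgroups. A simple group dividing a direct product of finite monoids divides one of the factors. The same holds for the transition monoids of a cascade of automata and of its components. A simple group dividing a finite group $H$ with normal subgroup $N$ divides $N$ or $H/N$.

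**(A2)** The syntactic monoid of $L$ is the transition monoid of its minimal automaton. It divides the transition monoid of every automaton for $L$. The syntactic monoid of an inverse morphic image of $L$ divides that of $L$. A regular language $L$ is star-free iff there is $m$ such that $xu^my\in L\Leftrightarrow xu^{m+1}y\in L$ for all words $x,u,y$ [Schützenberger, 1965].

**(A3)** If $e$ is an idempotent in the minimal ideal of a finite monoid $M$, then $eMe$ is a group. A subgroup of a transformation monoid acts faithfully by permutations on the image of its identity element.

**(A4)** Consider a subgroup of a finite product of non-abelian simple groups that projects onto every factor. It is a direct product of full diagonal subgroups, one for each block of a partition of the factors [Scott, 1980]. In particular, two such subgroups are equal if they have the same projection to every pair of factors.

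**(A5)** The class **DA** consists of the finite monoids satisfying $(xyz)^\omega y(xyz)^\omega=(xyz)^\omega$, where $s^\omega$ is the idempotent power of $s$. It is closed under finite products and submonoids, and its members have only trivial subgroups.

We regard the delay as an operator on $\mathbb B^2$. On input $b$ it applies $(x,y)\mapsto(y,b)$, it starts at $(0,0)$, and it outputs its first component. The monoids of the delay, the flip-flop, the threshold counters and the metric operators are in **DA**. Indeed, in each of them, any product involving a non-identity generator has a constant map as its idempotent power. The monoid $(\mathbb B,\wedge)$ is also in **DA**.

## B Preliminary Results

Fix a simple group $G$, a $G$-essential group $\Gamma$, and $\Sigma$ as in Section 3. Logarithms are to base two.

### B.1 Loops and Substitutions

For each letter $a$, choose a letter $\bar a$ with $[\bar a]=[a]^{-1}$. Let $|\gamma|$ be the length of a shortest word with value $\gamma$. The *radius* $\rho(w)$ of a word is the maximum of $|[u]|$ over its prefixes $u$. The loops of radius at most $r$ form a submonoid $\Lambda_r$ of $\Sigma^*$. Each letter changes the translation part by at most $D$, so

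$$W_n^G\text{ contains every non-empty word of }\Lambda_{2^n}\text{, and it contains only loops.}\tag{2}$$

The group $\Gamma$ has a finitely generated abelian subgroup of finite index, so it is finitely presented. Take a finite presentation on the generators $\Sigma$, add the relators $a\bar a$, and replace each $a^{-1}$ by $\bar a$. This shows that there is $\ell\ge2$ such that the loops of length at most $\ell$ are defining relators for $\Gamma$.

A *substitution* is a morphism $\sigma:\Sigma^*\to\Sigma^*$ such that each $\sigma(a)$ is non-empty and has value $[a]$. Its radius is $\rho(\sigma)=\max_a\rho(\sigma(a))$. A prefix of $\sigma(w)$ is the image of a prefix of $w$ followed by a prefix of some $\sigma(a)$. Hence

$$\rho(\sigma(w))\le\rho(w)+\rho(\sigma),\qquad\rho(\sigma\circ\tau)\le\rho(\sigma)+\rho(\tau).\tag{3}$$

A substitution $\sigma$ *neutralises* a morphism $h:\Sigma^*\to M$ if $h(\sigma(a))$ is the same idempotent for all letters $a$. In that case $\sigma\circ\tau$ also neutralises $h$, for every substitution $\tau$.

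**Lemma 3.** *Let $h$ be a morphism from $\Sigma^*$ onto a finite $G$-free group $H$. Let $r=\ell+\log|H|$, or $r=\ell$ if $H$ is abelian. Then $h(\Lambda_r)=H$, and a substitution of radius at most $r$ neutralises $h$.*

*Proof.* The sets $H_j=h(\Lambda_j)$ form an increasing chain of subgroups. Suppose that $H_j$ is normal for some $j\ge\ell$. Then $H/H_j$ satisfies the defining relators of $\Gamma$. It is therefore a $G$-free quotient of $\Gamma$, and so $H_j=H$. This gives $H_\ell=H$ when $H$ is abelian.

In general, each strict step of the chain at least doubles the order. So $H_j=H_{j+1}$ for some integer $j$ with $\ell\le j\le\ell+\log|H|$. For $u\in\Lambda_j$ and $a\in\Sigma$, both $au\bar a$ and $a\bar a$ are in $\Lambda_{j+1}$. Thus

$$h(a)h(u)h(a)^{-1}=h(au\bar a)\,h(a\bar a)^{-1}\in H_{j+1}=H_j.$$

Hence $H_j$ is normal, and it equals $H$.

Finally, choose $u_a\in\Lambda_r$ with $h(u_a)=h(a)^{-1}$, and put $\sigma(a)=u_aa$. ∎

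### B.2 The Cost of a Set of Monoids

Let $\mathbf M$ be a finite set of finite monoids. Define $\operatorname{cost}(\mathbf M)$ as the least radius of a substitution that neutralises *every* morphism from $\Sigma^*$ to a member of $\mathbf M$. The cost is infinite if there is no such substitution. If $\sigma$ works for $\mathbf M$ and $\tau$ works for $\mathbf M'$, then $\sigma\circ\tau$ works for both. Hence

$$\operatorname{cost}(\mathbf M\cup\mathbf M')\le\operatorname{cost}(\mathbf M)+\operatorname{cost}(\mathbf M').\tag{4}$$

**Lemma 4.** *Let $\mathbf M$ be a finite set of finite $G$-free monoids.*

1. *Its cost is finite.*
2. *If all its members are in* **DA**, *its cost is at most $2$.*
3. *If all its members are abelian groups, its cost is at most $\ell$.*
4. *If $\mathbf M=\{H\}$ for a non-trivial group $H$, its cost is at most $(2\ell+2\log|H|)\log|H|$.*

*Proof.* There are finitely many morphisms from $\Sigma^*$ to members of $\mathbf M$. Let $h$ be their product and $M$ its image. It suffices to neutralise $h$. By (A1), $M$ is $G$-free.

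(1) Choose a non-empty word whose image is in the minimal ideal of $M$, and extend it to a loop. Let $z$ be a positive power of this loop such that $e=h(z)$ is idempotent. Then $eMe$ is a $G$-free group by (A3). Put $\sigma(a)=zaz$. The map $a\mapsto eh(a)e$ extends to a morphism $h':\Sigma^*\to eMe$, which agrees with $h\circ\sigma$ on non-empty words. Lemma 3, applied to the image of $h'$, gives a substitution $\tau$ neutralising $h'$. Then $\sigma\circ\tau$ neutralises $h$.

(2) Let $z$ be a positive power of $\prod_{a\in\Sigma}a\bar a$ such that $e=h(z)$ is idempotent. Every letter occurs in $z$, so (A5) gives $eh(a)e=e$. Thus $a\mapsto zaz$ neutralises $h$, and its radius is at most $2$.

(3) Here $M$ is an abelian group, and Lemma 3 applies.

(4) We first prove a claim. Given finitely many morphisms $h_j:\Sigma^*\to H$, there is a substitution $\tau$ of radius at most $2\ell+2\log|H|$ such that $h_j\circ\tau$ has strictly smaller image than $h_j$ whenever the image of $h_j$ is non-trivial.

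For each non-trivial image choose a simple quotient, obtaining a surjection $g_j:\Sigma^*\to S_j$. It suffices to neutralise all the $g_j$. Let $g$ be the product of those with $S_j$ non-abelian, and let $r=\ell+2\log|H|$. The image of one or two coordinates of $g$ is a $G$-free group of order at most $|H|^2$. By Lemma 3, the groups $g(\Lambda_r)$ and $g(\Sigma^*)$ have the same projections to single coordinates and to pairs. They are therefore equal by (A4).

As in Lemma 3, this gives a substitution $\tau_1$ of radius at most $r$ neutralising $g$. By (3) of the present lemma, a substitution $\tau_2$ of radius at most $\ell$ neutralises all $g_j\circ\tau_1$ with $S_j$ abelian. Then $\tau=\tau_1\circ\tau_2$ proves the claim.

Now apply the claim repeatedly, starting from all morphisms into $H$ and replacing $h_j$ by $h_j\circ\tau$ after each round. Every round at least halves the order of each non-trivial image. So at most $\log|H|$ rounds are needed, and their radii add. ∎

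### B.3 The Lower Bound for Formulas

Let $\mathbf M_1,\dots,\mathbf M_d$ be finite sets of finite $G$-free monoids. Formulas of *level $0$* are quantifier-free. Formulas of *level $i$* are Boolean combinations of level-$(i-1)$ formulas and of formulas $Q_{M,f,E}\,t.(\varphi_1,\dots,\varphi_k)$, where $M\in\mathbf M_i$ and each $\varphi_j$ has level $i-1$.

**Proposition 2.** *If a sentence of level $d$ defines $W_n^G$, then*

$$2^n<2+\sum_{i=1}^d\bigl(\operatorname{cost}(\mathbf M_i)+2\bigr).$$

*Proof.* Write $u\approx_i v$ if, for all words $x,y$, every level-$i$ formula has the same truth value on $xuy$ and $xvy$ under every assignment of its free variables to positions of $x$ and $y$. We construct substitutions $\sigma_i$ such that all words $\sigma_i(w)$ with $w\in\Sigma^+$ are $\approx_i$-equivalent.

For $i=0$ the identity works. Let $i\ge1$ and write $\sigma=\sigma_{i-1}$. Let $\tau$ be a substitution attaining $\operatorname{cost}(\mathbf M_i)$. Fix a letter $b$, and let $\kappa(a)=b\bar b\,a\,b\bar b$, a substitution of radius at most $2$. Put

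$$\sigma_i=\sigma\circ\tau\circ\kappa,\qquad z=\tau(b\bar b).$$

For each $w\in\Sigma^+$ there is $w'\in\Sigma^+$ such that

$$\sigma_i(w)=\sigma(z)\,\sigma(\tau(w'))\,\sigma(z).\tag{5}$$

These words lie in $\sigma(\Sigma^+)$, so level-$(i-1)$ formulas do not distinguish them. It remains to consider a formula $Q_{M,f,E}\,t.(\varphi_1,\dots,\varphi_k)$ as in the definition of level $i$. Fix $x$, $y$ and an assignment. For $s=s_1\cdots s_m\in\Sigma^+$, we compute the product evaluated by the quantifier on

$$x\,\sigma(z)\,\sigma(s_1)\cdots\sigma(s_m)\,\sigma(z)\,y.$$

Suppose first that $t$ lies in $x\sigma(z)$ or in $\sigma(z)y$. No variable points into $\sigma(s)$, so the truth values of the $\varphi_j$ are independent of $s$ by induction. These two parts therefore contribute fixed elements $\alpha,\beta\in M$.

Suppose next that $t$ lies in the block $\sigma(s_r)$. No variable points into $\sigma(zs_1\cdots s_{r-1})$ or into $\sigma(s_{r+1}\cdots s_mz)$. By induction, each of these factors can be replaced by $\sigma(z)$ without changing the truth values of the $\varphi_j$. Hence the contribution of the block is an element $h(s_r)\in M$ that depends only on the letter $s_r$.

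The whole product is thus $\alpha\,h(s)\,\beta$ for a morphism $h:\Sigma^*\to M$. Since $\tau$ neutralises $h$, the product is the same for all $s\in\tau(\Sigma^+)$. By (5), this completes the induction.

By (3), $\rho(\sigma_d)\le1+\sum_i(\operatorname{cost}(\mathbf M_i)+2)$. Choose a letter $a$ with $[a]\ne1$. The word $\sigma_d(a)$ is not a loop, so the sentence rejects it. The sentence then also rejects the non-empty loop $\sigma_d(a\bar a)$. By (2) and (3),

$$2^n<\rho(\sigma_d(a\bar a))\le1+\rho(\sigma_d).\qquad∎$$

### B.4 From Programs to Formulas

**Lemma 5.** *A query of operator depth $d$ is equivalent to a sentence of rank at most $d+1$ whose quantifiers use the monoids of its operators, of the delay, and of the flip-flop. If its delay and transformation definitions have monoids $M_1,\dots,M_m$ in dependency order, this sentence has level $m+1$ over $\{M_1\},\dots,\{M_m\},\{M(\mathcal F)\}$.*

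*Proof.* We express each variable $p$ by a formula $p(x)$. Inputs and static definitions need no quantifier. A head variable of a definition with body $\mathcal T(q_1,\dots,q_k\mid x_0)$ is expressed by

$$Q_{M(\mathcal T),f,E}\,t.\,\bigl(t\le x,\;q_1(t),\dots,q_k(t)\bigr).$$

Here $f(0,\vec b)$ is the identity and $f(1,\vec b)=\phi(\vec b)$. The set $E$ consists of the maps sending $x_0$ to an element whose relevant output bit is $1$. Delays are treated as operators, as in Part A. A final flip-flop quantifier sets where the query variable is true and resets elsewhere, and so returns its value at the last position. ∎

## C Proofs

### C.1 Proof of Proposition 1

(1) A query is evaluated by a cascade whose components are its operators, its delays, and a flip-flop holding the answer. The claim follows from (A1), (A2) and (A5).

(2) We use the Krohn–Rhodes theorem in the form given in the appendix of [Ronca, 2024]. It states that a definition with a finite operator $\mathcal T$ can be replaced by a program over $\mathcal F$ and the operators of the simple groups dividing $\mathcal T$.

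Each such group $G$ is a quotient of a subgroup $H$ of the semigroup of some operator in $\mathbf B$. That operator simulates $\mathcal G$: we start it at a preimage in $H$, feed it preimages in $H$, and decode its output by static definitions. The set $\mathbf A$ provides finitely many pairs of an operator and an initial element. Hence each definition is replaced by a copy of one of finitely many fixed programs.

(3) One direction is (1). For the other, regard the minimal automaton of $L$ as a finite operator and apply (2). ∎

### C.2 Proof of Lemma 1

**Non-abelian $G$.** Let $G$ act on the lattice $\mathbb Z^{G\times G}$ by $g\,e_{x,y}=e_{gx,gy}$. Define the linear map $\partial:\mathbb Z^{G\times G}\to\mathbb Z^G$ by $\partial e_{x,y}=e_y-e_x$, and put

$$\Gamma_0=\{(v,g)\in\mathbb Z^{G\times G}\rtimes G:\ \partial v=e_g-e_1\}.$$

The map $\partial$ commutes with the left action of $G$, so $\Gamma_0$ is closed under products and inverses. It projects onto $G$, because it contains each $(e_{1,g},g)$.

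Let $g$ have order $m>1$. We claim that there is a linear map $c:\mathbb Z^{G\times G}\to\mathbb Z$ such that

$$c(gv)=c(v)\ \text{ for all }v,\qquad c(v)\equiv1\pmod m\ \text{ whenever }(v,g)\in\Gamma_0.\tag{6}$$

The group $\langle g\rangle$ acts freely on $G$, so there is $\eta:G\to\mathbb Z/m\mathbb Z$ with $\eta(gx)=\eta(x)+1$ for all $x$. Let $c(e_{x,y})$ be the representative of $\eta(y)-\eta(x)$ in $[0,m-1]$. This is invariant under $g$. If $\partial v=e_g-e_1$, then $c(v)\equiv\eta(g)-\eta(1)=1$. This proves (6).

For $(v,g)\in\Gamma_0$ with $g\ne1$ and for $j\ge1$, the translation part of $(v,g)^j$ has $c$-value $j\,c(v)\ne0$. Non-zero translations also have infinite order. Hence $\Gamma_0$ is torsion-free.

Let $\Gamma$ be the derived subgroup of $\Gamma_0$, and let $\Gamma'$ be that of $\Gamma$. Both project onto $G$, since $G$ is perfect. Let $T$ be the abelian normal subgroup of translations in $\Gamma_0$. Then $\Gamma_0=\Gamma'T$, so $\Gamma_0/\Gamma'$ is abelian. It follows that $\Gamma=\Gamma'$.

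Let $H$ be a finite $G$-free quotient of $\Gamma$, and let $N$ be the image of $\Gamma\cap T$ in $H$. Then $H/N$ is a $G$-free quotient of $G$, so it is trivial. Thus $H=N$ is both abelian and perfect, and hence trivial. Therefore $\Gamma$ is $G$-essential.

**Cyclic $G=C_p$.** Write $\Pi=\mathbb F_p^2$ additively. For each non-zero $u\in\Pi$, choose linear forms $\chi_u,\lambda_u:\Pi\to\mathbb F_p$ with

$$\chi_u\ne0,\qquad\chi_u(u)=0,\qquad\lambda_u(u)=1.$$

Let $\zeta$ be a primitive $p$-th root of unity, and let $\varepsilon:\mathbb Z[\zeta]\to\mathbb F_p$ be the ring morphism with $\varepsilon(\zeta)=1$. Take the lattice $\mathbb Z[\zeta]^{\Pi\setminus\{0\}}$, on which $g\in\Pi$ acts by multiplying coordinate $u$ by $\zeta^{\chi_u(g)}$. Put

$$\Gamma=\{(v,g):\ \varepsilon(v_u)=\lambda_u(g)\text{ for all }u\ne0\}.$$

The action preserves each $\varepsilon(v_u)$, so $\Gamma$ is a subgroup. It projects onto $\Pi$.

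Let $(v,u)\in\Gamma$ with $u\ne0$. Then $\varepsilon(v_u)=1$, and $u$ acts trivially on coordinate $u$. Hence coordinate $u$ of $(v,u)^j$ is $jv_u\ne0$ for all $j\ge1$. Non-zero translations have infinite order, so $\Gamma$ is torsion-free.

Let $\theta$ map $\Gamma$ onto a finite $C_p$-free group $H$, whose order is then prime to $p$. The translation subgroup $T$ of $\Gamma$ is normal of index $p^2$. So $\theta(T)=H$, and $H$ is abelian.

Let $t\in T$ be supported on a single coordinate $u$, and choose $\gamma=(v,g)\in\Gamma$ with $\chi_u(g)\ne0$. The $p$ conjugates $\gamma^jt\gamma^{-j}$, for $0\le j<p$, sum to zero because $1+\zeta+\dots+\zeta^{p-1}=0$. They all have image $\theta(t)$. Hence $\theta(t)^p=1$, and so $\theta(t)=1$. Such elements $t$ generate $T$, so $H$ is trivial. ∎

### C.3 Proof of Lemma 2

**Star-freeness.** Let $B$ be the finite set of elements of $\Gamma$ whose translation part has norm at most $D\cdot2^n$. An automaton can track the value of the input while it stays in $B$, so $W_n^G$ is regular.

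Let $m>|B|$. If $[u]\ne1$, the values $[xu^j]$ are pairwise distinct, since $\Gamma$ is torsion-free. Then neither $xu^my$ nor $xu^{m+1}y$ is in $W_n^G$. If $[u]=1$, these two words have the same value and the same set of prefix values. By (A2), $W_n^G$ is star-free.

**Accumulators.** Let $p$ be a prime dividing $|G|$. Suppose that the base-$p$ digits of a number modulo $p^s$ are available at each position. Its running sum modulo $p^s$ is defined by a program of size $O(s)$, as follows.

Digit $j$ of the sum is held by an operator $\mathcal C_p$, which adds digit $j$ of the summand and carry $j$. Carry $0$ is zero. Carry $j+1$ is a static function of these two quantities and of the delayed digit $j$ of the sum. The dependencies are acyclic. At the first position the delays correctly supply the digit zero.

**The query.** Let $p^s$ be the least power of $p$ exceeding $2D(2^n+1)$, so that $s=O(n)$. Let $(v_t,g_t)$ be the value of the first $t$ letters. One or two operators $\mathcal G$ compute $g_t$. If the current letter is $a$, then

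$$v_t-v_{t-1}=g_tg_a^{-1}v_a.$$

This increment is a function of a constant number of bits. So $k$ accumulators compute $v_t$ modulo $p^s$, with total size $O(n)$.

Up to and including the first exit from $B$, each coordinate of $v_t$ has absolute value below $p^s/2$. It is therefore determined by its residue. Static comparators of size $O(n)$ detect the exit, and a flip-flop records it permanently. The query is true iff no exit has been recorded, $g_t=1$, and all residues are zero. Proposition 1(2) replaces the operators $\mathcal C_p$ by $\mathcal G$ at linear cost. ∎

### C.4 Proof of Theorem 1

(1) Let a query of operator depth $d$ recognise $W_n^G$. Let $\mathbf M$ be the finite set of monoids used by the sentence of Lemma 5. Each of them is the monoid of an operator in $\mathbf B$, a member of **DA**, or a $G$-free abelian group. By (4) and Lemma 4,

$$\operatorname{cost}(\mathbf M)\le K,\qquad\text{where }K=\operatorname{cost}(\{M(\mathcal T):\mathcal T\in\mathbf B\})+2+\ell.$$

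The constant $K$ is finite and independent of the query. Proposition 2, with every $\mathbf M_i$ equal to $\mathbf M$, gives $2^n<2+(d+1)(K+2)$.

(2) List the delay and transformation definitions in dependency order, with monoids $M_i$ and sizes $s_i\ge1$. A definition using the operator of a group $H$ has at least $\log|H|$ head variables, because $\psi$ is injective. By Lemma 4, there is a constant $C$ such that $\operatorname{cost}(\{M_i\})+2\le Cs_i^2$ for all $i$. Lemma 5 and Proposition 2 give

$$2^n<6+C\sum_is_i^2\le6+C\Bigl(\sum_is_i\Bigr)^2.\qquad∎$$

### C.5 Proof of Theorem 2 and Corollaries 1 and 2

If $\operatorname{Div}(\mathbf A)\subseteq\operatorname{Div}(\mathbf B)$, Proposition 1(2) gives the linear translation, and hence the inclusion of expressivity.

Otherwise, choose $G\in\operatorname{Div}(\mathbf A)\setminus\operatorname{Div}(\mathbf B)$. By Lemma 2 and Proposition 1(2), the star-free languages $W_n^G$ have queries of size $O(n)$ in $\mathcal L(\mathcal F,\mathbf A)$. All operators of $\mathbf B$ are $G$-free, so Theorem 1 gives the lower bound. The inclusion of expressivity fails as well. Indeed, by Proposition 1, the language of non-empty sequences over $G$ with product $1$ is recognised in $\mathcal L(\mathcal F,\mathbf A)$ but not in $\mathcal L(\mathcal F,\mathbf B)$.

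For Corollary 1, apply Lemma 2 and Theorem 1 to a simple group whose operator belongs to the higher logic and which divides no operator of the lower one. We take $A_5$ if the lower logic is $\mathcal L(\mathcal F,\mathbf S)$, and a suitable $C_p$ otherwise. For Corollary 2, choose $p$ larger than the order of the monoid of every operator in $\mathbf B$, and apply Lemma 2 and Theorem 1(1). ∎

### C.6 Proof of Theorem 3

Let $L$ be the language of the given query. By Proposition 1, the instance is positive iff no obstruction belongs to $\operatorname{Div}(L)$. This proves the first case. The obstructions form a fixed finite set.

The query defines an automaton for $L$ whose state consists of the contents of its operators and delays, together with the current answer. States have polynomially many bits, and transitions are computable in polynomial time. Hence reachability and equivalence of states are decidable in polynomial space.

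**Membership in PSPACE.** We have $C_p\in\operatorname{Div}(L)$ iff some word has a cycle of length exactly $p$ on the minimal automaton. For the forward direction, some subgroup of the syntactic monoid has an element of order $p$, and (A3) applies. Conversely, such a cycle forces the cyclic group among the powers of the word to have order divisible by $p$.

To test this, guess reachable states $r_0,\dots,r_{p-1}$ of the automaton of the query. Guess a word $u$ letter by letter, running it from all $p$ states at once. Check that $r_0$ and $r_1$ are inequivalent, and that $r_ju$ is equivalent to $r_{(j+1)\bmod p}$ for every $j$. Since $p$ is fixed, Savitch's theorem gives membership in PSPACE.

**Membership in EXPSPACE.** Construct the minimal automaton, which has at most exponential size. Let $M$ be its transition monoid. A group $G$ divides $M$ iff there are elements $t_g\in M$, for $g\in G$, such that

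$$t_{g_1}\cdots t_{g_r}=t_{h_1}\cdots t_{h_s}\quad\Longrightarrow\quad g_1\cdots g_r=h_1\cdots h_s$$

for all non-empty sequences. Indeed, this says that $t_g\mapsto g$ extends to a morphism from the generated subsemigroup onto $G$.

Enumerate all $|G|$-tuples of transformations. Membership of a transformation in $M$, and failure of the implication, can both be tested by guessing sequences one element at a time and storing only the current products. By Savitch's theorem, the whole procedure runs in deterministic exponential space.

**PSPACE-hardness.** Satisfiability of LTL on finite words is PSPACE-hard [De Giacomo and Vardi, 2013]. By reversal, the same holds for Past LTL, which translates into $\mathcal L(\mathcal F)$ in logarithmic space [Ronca, 2024]. So non-emptiness of queries of $\mathcal L(\mathcal F)$ is PSPACE-hard.

Let $G$ be an obstruction, and take such a query, with variable $q$. Add an operator $\mathcal G$ fed by fresh inputs. The new query states that $q$ has been true at some position and that the current product in $G$ is $1$. Translate it into $\mathcal L(\mathcal F,\mathbf A)$ by Proposition 1(2).

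If the original language is empty, so is the new language $L$, and the instance is positive. Otherwise, once $q$ has been true, the minimal automaton of $L$ has $|G|$ distinct states on which the letters act by right multiplication. Hence $G\in\operatorname{Div}(L)$, and the instance is negative. PSPACE is closed under complement, so hardness follows.

**EXPSPACE-hardness.** We reduce from the following EXPSPACE-complete tiling problem, cf. [van Emde Boas, 1997]. We are given a finite set of tiles, horizontal and vertical compatibility relations, a first and a last tile, and $n\ge1$ in unary. We ask whether there is an array with $2^n$ columns and at least one row that respects both relations, begins with the first tile, and ends with the last tile.

Let $G$ be a non-abelian obstruction. Fix $g\in G$ of prime order $p$. Take $\Gamma_0$ from Section C.2, and take $c$ satisfying (6) for $g$. Let $\Delta$ be the image of $\Gamma_0$ in $(\mathbb Z/p^n\mathbb Z)^{G\times G}\rtimes G$. We now read $c$ modulo $p^n$. For $\gamma\in\Delta$ with translation part $v$, put

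$$J(\gamma)=\{c(f^{-1}v):f\in G\}\subseteq[0,p^n-1].$$

*The language.* The legal letters are *cells* $(j,\theta)$, with $0\le j<2^n$ and $\theta$ a tile, and *moves* $s\in G$. They are encoded by polynomially many input variables. A move $s$ has value $(e_{1,s},s)\in\Delta$, and every other letter has value $1$. In the rest of this proof, $[u]$ denotes the value of $u$ in $\Delta$.

A *candidate* is a word of cells that lists an array row by row, with the correct column numbers, and meets all requirements except possibly vertical compatibility. It is *correct in column $j$* if vertical compatibility holds in that column. This condition is vacuous for $j\ge2^n$. Let $L$ consist of the words $w_1s_1\cdots w_ms_m$, with $m\ge1$, such that:

- the $s_i$ are moves with product $1$ in $G$;
- each $w_i$ is a candidate that is correct in all columns of $J([s_1\cdots s_{i-1}])$.

*The program.* One operator $\mathcal G$ and the accumulators of Section C.3 compute the value $\gamma$ of the current prefix, with translation part $v$. The rest of the program, called the *checker*, reads $\gamma$ and the current letter. It uses only static definitions, delays and flip-flops.

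The format, the first and last tiles, and horizontal compatibility are conditions on the first letter and on pairs of consecutive letters. They are checked using delays. For each $f\in G$, a register of flip-flops stores the last tile seen in column $c(f^{-1}v)$. The register is initially empty, and every move empties it. When a cell of that column is read, its tile is checked against the delayed contents of the register, if these are non-empty. A further flip-flop permanently records any violation.

The query is true iff there has been no violation, the current letter is a move, and the $G$-component of $\gamma$ is $1$. It recognises $L$. By Proposition 1(2), it can be constructed in polynomial time as a query of $\mathcal L(\mathcal F,\mathbf A)$.

By Proposition 1(1), every member of $\operatorname{Div}(L)$ divides $G$. Since $G$ is an obstruction, all its proper simple divisors lie in $\operatorname{Div}(\mathbf B)$. So the instance is negative iff $G\in\operatorname{Div}(L)$. As EXPSPACE is closed under complement, it remains to show that $G\in\operatorname{Div}(L)$ iff a tiling exists.

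*From a tiling to the group.* Let $w$ list a tiling. The inverse image of $L$ under the morphism $s\mapsto ws$ is the set of non-empty sequences over $G$ with product $1$. By (A2), $G\in\operatorname{Div}(L)$.

*From the group to a tiling.* Consider the automaton for $L$ with states $(\gamma,r)$, where $\gamma\in\Delta$ and $r$ is the state of the checker. Merge all states that record a violation into one sink. The transition monoid of the checker has only trivial subgroups, by (A1) and (A5). A word of value $1$ preserves $\gamma$, and for each fixed $\gamma$ it acts on $r$ by an element of that monoid. Therefore

$$\text{if }[u]=1\text{, then }u^i\text{ and }u^{i+1}\text{ act identically for all large }i.\tag{7}$$

Suppose that $G\in\operatorname{Div}(L)$. By (A1) and (A2), $G$ is a quotient of a subgroup $U$ of the transition monoid of this automaton. By (A3), $U$ embeds in the product of the permutation groups that it induces on its orbits. So $G$ divides the group $U_O$ induced on one orbit $O$. Since $U_O$ is non-trivial, $O$ does not contain the sink.

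Let $S$ be the set of words that act as elements of $U$. For $u\in S$, form the pair consisting of $[u]$ and the action of $u$ on $O$. These pairs form a subsemigroup, and hence a subgroup, of the finite group $\Delta\times U_O$. By (7), if the first component of a pair is trivial, so is the second. Hence $U_O$ is a quotient of the group $V=\{[u]:u\in S\}$, and $G$ divides $V$.

The projection $V\to G$ has abelian kernel, and $G$ is non-abelian. By (A1), $G$ divides the image of this projection, so the projection is onto. Choose $u\in S$ with $[u]=(v,g)$, where $g$ is the element fixed above. Choose also a state $(\gamma_0,r)\in O$, and write $\gamma_0=(v_0,f)$. Reading powers of $u$ from this state never produces a violation.

Since $g\ne1$, the word $u$ contains a move. We can therefore write $u^2=u'\,w\,s\,u''$, where $u'$ ends with a move, $s$ is a move, and $w$ contains no move. The move ending $u'$ empties the registers. As no violation occurs, $w$ is a candidate, and it is correct in all columns of $J(\gamma_0[u]^i[u'])$ for every $i\ge0$.

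Let $v'$ be the translation part of $[u']$. The translation part of $\gamma_0[u]^i[u']$ is

$$v_0+f(v+gv+\dots+g^{i-1}v)+fg^iv'.$$

By (6), the set $J(\gamma_0[u]^i[u'])$ therefore contains

$$c(f^{-1}v_0)+i\,c(v)+c(v')\pmod{p^n}.$$

Again by (6), $c(v)\equiv1\pmod p$, so $c(v)$ is a unit modulo $p^n$. As $i$ varies, the displayed number takes every value modulo $p^n$. Hence $w$ is correct in every column, and it lists a tiling. ∎

### C.7 Proof of Corollary 3

If all subgroups are solvable, then $\operatorname{Div}(\mathbf A)$ contains only cyclic groups, and the first or second case of Theorem 3 applies. Otherwise $\operatorname{Div}(\mathbf A)\setminus\operatorname{Div}(\mathbf S)$ is non-empty and consists of non-abelian groups, so the third case applies. Finally, PSPACE differs from EXPSPACE by the space hierarchy theorem. ∎

### C.8 Proof of Theorem 4

For the upper bound, translate the query of Lemma 2 as in Lemma 5. Delays, flip-flops and evaluation at the last position can each be expressed with two nested first-order quantifiers. The resulting sentence has rank $O(n)$.

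For the lower bound, let a sentence of rank $d$ define $W_n^G$, and let $\mathbf M$ be the finite set of monoids that it uses. By (4) and Lemma 4, $\operatorname{cost}(\mathbf M)$ is at most a constant $K$ independent of the sentence. Proposition 2, with every $\mathbf M_i$ equal to $\mathbf M$, gives $2^n<2+d(K+2)$. ∎
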